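\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\OS}{\mathcal{O}^*}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Mixing from Typical Points and Independence of\\
Sequential Monte Carlo Particles on Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many finite sample Monte Carlo bounds assume that a Markov kernel mixes from a
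warm initial distribution. Independence of the output requires more, namely
mixing from a single typical point, and on general spaces the two mixing times
can be arbitrarily far apart. We show that on log-concave targets the standard
warm-start rates of a broad class of kernels hold from typical points. Let $\pi$
be log-concave on $\R^d$ with covariance at most $\sigma^2I$. Suppose that a
$\pi$-invariant kernel contains, up to a polynomially small error, a fixed
fraction of a kernel that is as smooth in relative entropy as a Gaussian step of
size $h$. Then it mixes from typical points in $1+\sigma^2/h^2$ steps, up to
logarithmic factors. Under the usual one-step overlap condition outside a
polynomially small set, the bound is $d+\sigma^2/h^2$. Neither strong convexity
nor a log-Sobolev inequality is assumed. Given one draw from the target, each
further nearly independent draw costs $\OS(L\sigma^2\sqrt d)$ steps of the
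Metropolis-adjusted Langevin algorithm if the potential is $L$-smooth, and
$\OS(d^2)$ membership queries for an isotropic convex body. For such kernels, on
log-concave paths whose weights have bounded second moments, the whole sequential
Monte Carlo particle system is close in total variation to an array of
independent exact samples.
\end{abstract}

\section{Introduction}

Sequential Monte Carlo (SMC) samplers \cite{chopin,ddj} alternate between
resampling a population and moving it with a Markov kernel. Resampling creates
exact copies, and the moves are meant to make the copies independent again.
Marion, Mathews and Schmidler \cite{mms} based their finite sample analysis on
this idea. They showed that a resampled particle has a warm marginal law, and
they coupled the moved particles to independent exact samples. Their hypothesis,
a bound on the mixing time from a warm start, is attractive because the sharpest
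results for many kernels have this form.

Two copies of a particle, however, share a starting \emph{point}. To become
independent they must forget that point, and warmness of its law says little
about how long this takes. The relevant quantity is the mixing time from a point
drawn from the target, also called the $\beta$-mixing time. The recent bounds of
Le Fay, Chopin and Vihola \cite{lcv} for standard SMC are stated in these terms.
The same quantity determines how much a single Markov chain must be thinned to
give independent draws.

For log-concave targets in $\R^d$ the known routes to this mixing time lose
powers of $d$. A chain started at a point is typically only $e^{\Theta(d)}$-warm
after one move, so a warm-start bound loses a factor of at least $d$.
Log-Sobolev inequalities and conductance profiles avoid the loss for strongly
log-concave targets \cite{cdwy}, and Liang, Mitra and Wibisono \cite{lmw} proved
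exponential decay of mutual information along Langevin algorithms under
hypotheses of this kind. These methods meet two obstacles.

The first is the target. A distribution with exponential tails satisfies no
log-Sobolev inequality. After truncating an isotropic one to its bulk, the
log-Sobolev constant can still be of order $\sqrt d$ \cite{lv}. For an isotropic
convex body the best bounds we know of for an independent sample are accordingly
$\OS(d^{5/2})$ \cite{lv,mv,kv}, against $\OS(d^2)$ from a warm start. The second
is the kernel. For condition number $\kappa$, the Metropolis-adjusted Langevin
algorithm (MALA) mixes in $\OS(\kappa\sqrt d)$ steps from a warm start
\cite{wsc}, but it can need nearly $\kappa d$ steps from an exponentially warm
one \cite{lst}. The sharpest log-concave SMC bound in \cite{lcv} uses MALA
composed with underdamped Langevin steps.

In this paper we show that neither obstacle is present at typical points. Our
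main result applies to every log-concave target and to every invariant kernel
that satisfies one of two local conditions. Its proof rests on the observation
that, although a log-concave measure need not satisfy a log-Sobolev inequality,
it satisfies one \emph{on average} over the components of a mixture
decomposition. The constant is the largest variance times a polylogarithmic
factor, and there is a small additive error. The laws of a chain started at the
different points of the space form exactly such a decomposition.

We use Eldan's stochastic localization \cite{eldan} in its information-theoretic
form \cite{gsv,am}. Proving mixing by conserving entropy along a localization is
due to Chen and Eldan \cite{ce}, whose criterion bounds the covariance of all
exponential tilts. Huang, Mohanty, Rajaraman and Wu \cite{hmrw} used covariance
bounds along typical paths to obtain weak Poincar\'e inequalities. We show that
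bounds along typical paths suffice to conserve \emph{mutual information}, and we
take those bounds from Klartag and Lehec \cite{kl22,kl25}.

Section~\ref{sec:smc} fixes notation and shows that warm-start mixing alone does
not give independence. Section~\ref{sec:main} states the main result, and
Section~\ref{sec:proof} proves it. Sections~\ref{sec:smooth}
and~\ref{sec:bodies} apply it to smooth targets and to convex bodies.
Section~\ref{sec:mix} treats multimodal targets that are mixtures of log-concave
distributions.

\section{Sequential Monte Carlo}\label{sec:smc}

\subsection{Notation}

Log-concave distributions are assumed to have a Lebesgue density, and $\Law(X)$
is the law of $X$. The letters $c,C$ denote positive universal constants that
may change between occurrences. The notation $\OS$ hides powers of logarithms of
the parameters, including the inverse accuracy. Total variation distance takes
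values in $[0,1]$. For a Markov kernel $K$ we write $K_x=K(x,\cdot)$.

If $\pi K=\pi$ and $(X_t)$ is the stationary chain, put
\[
\beta(t)=\int\TV{K^t_x-\pi}\pi(dx)=\TV{\Law(X_0,X_t)-\pi\otimes\pi}.
\]
When $\beta(t)\le\epsilon^2$, the chain is within $\epsilon$ of $\pi$ at time $t$
from every starting point outside a set of measure $\epsilon$. Replacing one
transition at a time by an exact draw gives
\begin{equation}\label{eq:thin}
\TV{\Law(X_0,X_t,\dots,X_{Nt})-\pi^{\otimes(N+1)}}\le N\beta(t).
\end{equation}
An $\omega$-warm start is a law $\nu\le\omega\pi$. It satisfies
$\TV{\nu K^t-\pi}\le\omega\beta(t)$.

\subsection{The algorithm}

We are given distributions $\mu_0,\dots,\mu_S$, weights
$w_s\propto d\mu_s/d\mu_{s-1}$, $\mu_s$-invariant kernels $K_s$, and population
sizes $N_0,\dots,N_S$. The particles $X_0^1,\dots,X_0^{N_0}$ are drawn
independently from $\mu_0$. At stage $s\ge1$, independently for each $i\le N_s$:
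\begin{enumerate}
\item[(i)] choose a parent $\tilde X_s^i$ among the $X_{s-1}^j$, with
probabilities proportional to $w_s(X_{s-1}^j)$ (arbitrarily if all weights
vanish);
\item[(ii)] run $K_s$ for $t$ steps from $\tilde X_s^i$ to obtain $X_s^i$.
\end{enumerate}
We write $\mathbf X$ for the array of all the $X_s^i$, and $\beta_s$ for the
coefficient $\beta$ of $K_s$.

\subsection{Warm-start mixing does not imply independence}\label{sec:counter}

Let $S=1$, let $\mu_0=\mu_1$ be uniform on a $3$-regular expander with $n$
vertices, and let $K_1$ be the lazy random walk. From a $2$-warm start it mixes
to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ steps, uniformly in $n$. Take
$N_0=N_1=N\ge2$. With probability $1-N!/N^N\ge1/2$ two particles share a parent,
and they then end within graph distance $2t$. Among $N$ independent uniform
vertices, such a pair exists with probability at most $N^216^t/n$. Hence
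\[
\TV{\Law(X_1^1,\dots,X_1^N)-\mu_1^{\otimes N}}\ge\tfrac12-N^216^t/n .
\]
So the approximate independence asserted in Section 4.2 of the arXiv version of
\cite{mms} does not follow from warm-start mixing alone. The coupling used there
is conditional on the parent. Its failure probability is therefore an average of
total variation distances from points, which can be much larger than the
distance between the marginals. The example does not contradict the error bound
of \cite{mms} for a fixed test function.

\section{Main result}\label{sec:main}

Let $K$ be a $\pi$-invariant Markov kernel on $\R^d$. It need not be reversible
or lazy. We assume one of two conditions, with parameters $h>0$,
$\alpha\in(0,1]$ and $\eta\ge0$.

\textbf{AS1} (overlap). \emph{There is a Borel set $G$ with $\pi(G)\ge1-\eta$
such that $\TV{K_x-K_{x'}}\le1-\alpha$ whenever $x,x'\in G$ and $|x-x'|\le h$.}

\textbf{AS2} (smooth component). \emph{There is a Markov kernel $Q$ such that
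$\int(\alpha Q_x-K_x)_+(\R^d)\,\pi(dx)\le\eta$ and}
\begin{equation}\label{eq:smooth}
\KL(Q_x\,\|\,Q_{x'})\le\frac{|x-x'|^2}{2h^2}\qquad\text{for all }x,x'\in\R^d.
\end{equation}

AS1 is the local condition used in conductance proofs since Lov\'asz and
Simonovits \cite{ls}. AS2 says that $K$ contains an $\alpha$ fraction of $Q$, up
to mass $\eta$. The kernel $Q_x=N(x,h^2I)$ satisfies \eqref{eq:smooth}.

\begin{theorem}\label{thm:main}
There is a universal constant $C_*$ with the following property. Let $\pi$ be
log-concave on $\R^d$ with $\Cov(\pi)\preceq\sigma^2I$, let $0<\epsilon\le1/2$,
and put
\[
\Lambda=\log\frac{2d(1+\sigma/h)}{\alpha\epsilon}.
\]
Suppose that $\pi K=\pi$ and that AS1 or AS2 holds with
$\eta\le e^{-C_*\Lambda}$. Then $\beta(t)\le\epsilon$ for all $t\ge t_*$, where
\[
t_*=\Big\lceil\frac{C_*\Lambda^3}{\alpha}\Big(\frac{\sigma^2}{h^2}+d\Big)\Big\rceil
\ \text{ under AS1},\qquad
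t_*=\Big\lceil\frac{C_*\Lambda^3}{\alpha}\Big(\frac{\sigma^2}{h^2}+1\Big)\Big\rceil
\ \text{ under AS2}.
\]
\end{theorem}

The rate $\sigma^2/h^2$ is the usual warm-start rate. It cannot be improved, as a
Gaussian autoregression shows. The exceptional mass $\eta$ need only be
polynomially small, which is what allows MALA to keep its large warm-start step
size. The term $d$ under AS1 is harmless when $h\lesssim\sigma/\sqrt d$.

For SMC we add a condition on the path. It is weaker than a uniform bound on the
density ratios.

\textbf{AS3.} \emph{$\int(d\mu_s/d\mu_{s-1})^2\,d\mu_{s-1}\le\gamma$ for
$s=1,\dots,S$.}

\begin{corollary}\label{cor:smc}
Assume AS3, let $0<\epsilon\le1/2$, and let $N_s\ge8\gamma\log(2S/\epsilon)$ for
$s<S$. Suppose that each pair $(\mu_s,K_s)$ with $s\ge1$ satisfies the hypotheses
of Theorem~\ref{thm:main} at accuracy $\epsilon/(4\sum_sN_s)$, and let $t$ be at
least each of the corresponding values of $t_*$. Then
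\[
\Big\|\Law(\mathbf X)-\bigotimes_{s=0}^S\mu_s^{\otimes N_s}\Big\|_{\mathrm{TV}}
\le\epsilon .
\]
\end{corollary}

Every statistic of the particle system then has, up to $\epsilon$, the law that
it would have under exact independent sampling.

\section{Information bounds}\label{sec:proof}

We follow the information that the current state carries about the starting
point. Let $X\sim\pi$. We call a random variable $U$ \emph{$M$-bounded} given
$X$ if, for some probability measure $\lambda$,
\[
\Pr(U\in du\mid X=x)=p_u(x)\,\lambda(du),\qquad 0\le p_u(x)\le M .
\]
With $\Ent_\pi(f)=\pi(f\log f)-\pi(f)\log\pi(f)$, the mutual information is then
\[
I(U;X)=\int\Ent_\pi(p_u)\,\lambda(du)\le\log M .
\]
A \emph{channel} is a Markov kernel from $\R^d$ to a standard Borel space.
Outputs of channels are always drawn independently of $U$ and of one another,
given $X$. If $Y$ and $Z$ are such outputs, then $U$ is $M$-bounded given $Y$,
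and the chain rule gives
\begin{equation}\label{eq:chain}
I(U;X)-I(U;Y)=I(U;X\mid Y)\ge I(U;X\mid Y,Z)=I(U;X\mid Z)-I(U;Y\mid Z).
\end{equation}
Our aim is to show that the loss $I(U;X\mid Y)$ in one step is a definite
fraction of $I(U;X)$.

\subsection{Conservation of information}

Let $B$ be a standard Brownian motion independent of $(U,X)$, and put
$Z_r=rX+B_r$. The law $\pi_r$ of $X$ given $Z_r$ has density proportional to
$\pi(x)\exp(\langle Z_r,x\rangle-r|x|^2/2)$. Let $A_r$ be its covariance matrix.
We use three known results.

\begin{enumerate}
\item[(F1)] If $X$ has finite moments of all orders, then
$I(X;Z_r)=\frac12\int_0^r\E\tr A_v\,dv$, and $r\mapsto\E\tr A_r$ is absolutely
continuous with derivative $-\E\tr A_r^2$ \cite{gsv,pp,eldan}.
\item[(F2)] If $\pi$ is log-concave, then $\pi_r$ is $r$-strongly log-concave.
Hence $A_r\preceq I/r$,
$\Ent_{\pi_r}(\phi^2)\le\frac2r\pi_r(|\nabla\phi|^2)$ for Lipschitz $\phi$, and
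$W_2^2(\nu,\pi_r)\le\frac2r\KL(\nu\,\|\,\pi_r)$ for every law $\nu$ \cite{bgl}.
\item[(F3)] There is a universal $C_0$ such that, if $\pi$ is log-concave with
mean zero and identity covariance, then $\Pr(\|A_r\|\ge2)\le e^{-1/(C_0r)}$ for
$0<r\le1/(C_0\log^2 2d)$ \cite{kl25}; see also \cite{kl22,klartag}.
\end{enumerate}

Fix $0<\delta\le1/2$ and define $T$ by
\begin{equation}\label{eq:T}
1/T=C_1\big(\log^22d+\log(1/\delta)\big).
\end{equation}
We take the universal constant $C_1$ so large that (F3) applies on $(0,T]$, that
$e^{4T}\le2$, and that $d\,r^{-2}e^{-1/(C_0r)}\le\delta$ for $0<r\le T$.

\begin{lemma}\label{lem:conserve}
Let $\pi$ be log-concave with mean zero and identity covariance, and let $U$ be
$M$-bounded for some $M$. Then for every $r\ge T$,
\[
I(U;X)\le\frac{4r}{T}\,I(U;X\mid Z_r)+\delta .
\]
\end{lemma}

\begin{proof}
Let $A_v^U=\Cov(X\mid Z_v,U)$ and $\Gamma_v=A_v-\E[A_v^U\mid Z_v]$. By the law of
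total covariance, $0\preceq\Gamma_v\preceq A_v$. Put $D(v)=\E\tr\Gamma_v$. We
apply (F1) to $\pi$ and to the conditional laws of $X$ given $U$, which have
bounded densities with respect to $\pi$. Since
$I(U;Z_r)=I(X;Z_r)-I(X;Z_r\mid U)$, this gives
\[
I(U;Z_r)=\frac12\int_0^rD(v)\,dv,\qquad D'(v)=\E\tr(A_v^U)^2-\E\tr A_v^2 .
\]
By Jensen's inequality conditionally on $Z_v$,
\[
\E\tr(A_v^U)^2\ge\E\tr(A_v-\Gamma_v)^2\ge\E\tr A_v^2-2\,\E\tr(A_v\Gamma_v).
\]
Therefore
\begin{equation}\label{eq:ode}
D'(v)\ge-2\,\E\big[\|A_v\|\tr\Gamma_v\big].
\end{equation}
We use \eqref{eq:ode} in two ways. First, $\|A_v\|\le1/v$, so $v^2D(v)$ is
nondecreasing on $(0,\infty)$. Second, $\|A_v\|\tr\Gamma_v\le d/v^2$. Splitting
on the event $\{\|A_v\|\ge2\}$ and using (F3) gives $D'\ge-4D-2\delta$ on
$(0,T]$. Thus $e^{4v}(D(v)+\delta/2)$ is nondecreasing there, and
$D(v)\le2D(T)+\delta$ for $v\le T$. It follows that
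\[
I(U;Z_r)\le TD(T)+\delta+\frac12\int_T^r\frac{r^2D(r)}{v^2}\,dv
\le\frac{3r^2D(r)}{2T}+\delta .
\]
On the other hand $I(U;X)\ge I(U;Z_v)$ for all $v$, so
\[
I(U;X\mid Z_r)\ge\frac12\int_r^\infty D(v)\,dv
\ge\frac12\int_r^\infty\frac{r^2D(r)}{v^2}\,dv=\frac{rD(r)}2 .
\]
Hence $I(U;Z_r)\le(3r/T)\,I(U;X\mid Z_r)+\delta$. Adding $I(U;X\mid Z_r)$ to both
sides proves the lemma.
\end{proof}

Only the covariance of $\pi_v$ appears in \eqref{eq:ode}. The conditional laws
given $U$ may be far from log-concave, and we never need to control them.

Since $I(U;X\mid Z_T)=\int\E\Ent_{\pi_T}(p_u)\,\lambda(du)$, the lemma and (F2)
give the averaged log-Sobolev inequality mentioned in the introduction. After a
linear change of variables it reads as follows: if $\pi$ is log-concave with
$\Cov(\pi)\preceq\sigma^2I$ and each $\sqrt{p_u}$ is Lipschitz, then
\[
\int\Ent_\pi(p_u)\,\lambda(du)\le
C\sigma^2\Big(\log^22d+\log\frac1\delta\Big)
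\int\pi\big(|\nabla\sqrt{p_u}|^2\big)\,\lambda(du)+\delta .
\]

\subsection{Loss of information in one step}

In the next two lemmas $X$ is log-concave with covariance
$\Sigma\preceq\sigma^2I$, and $U$ is $M$-bounded given $X$. No invariance is
assumed. Replacing $X$ by $\Sigma^{-1/2}(X-\E X)$ preserves all mutual
informations, and the hypothesis on the channel then holds with $h/\sigma$ in
place of $h$. In the proofs we may therefore take $\E X=0$, $\Sigma=I$ and
$\sigma=1$.

\begin{lemma}\label{lem:smooth}
If $Y$ is the output of a channel $Q$ that satisfies \eqref{eq:smooth}, then
\[
I(U;X)\le8\max\Big\{1,\frac{2\sigma^2}{Th^2}\Big\}\,I(U;X\mid Y)+\delta .
\]
\end{lemma}

\begin{proof}
Let $r=\max\{T,2/h^2\}$. Joint convexity of relative entropy, applied to an
optimal coupling, and (F2) give for every law $\nu$
\[
\KL(\nu Q\,\|\,\pi_rQ)\le\frac{W_2^2(\nu,\pi_r)}{2h^2}
\le\frac12\KL(\nu\,\|\,\pi_r).
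\]
Take $\nu=\Law(X\mid Z_r,U)$ and average. This gives
$I(U;Y\mid Z_r)\le\frac12I(U;X\mid Z_r)$. By \eqref{eq:chain},
$I(U;X\mid Y)\ge\frac12I(U;X\mid Z_r)$. Now apply Lemma~\ref{lem:conserve}.
\end{proof}

\begin{lemma}\label{lem:overlap}
Let $Y$ be the output of a channel $P$ with $\TV{P_x-P_{x'}}\le1-\alpha$ for all
$x,x'\in\R^d$ with $|x-x'|\le h$. Put $\ell=2+\log(M/\delta)$. Then
\[
I(U;X)\le\frac1\alpha\Big(\frac{64\sigma^2}{Th^2}+8\ell\Big)I(U;X\mid Y)+9\delta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a substitute for the gradient.} Fix $u$ and put
\[
\phi=\sqrt{p_u},\qquad g(y)^2=\E[p_u(X)\mid Y=y],\qquad
\rho_u(x)^2=\frac1\alpha\int(\phi(x)-g(y))^2P_x(dy).
\]
We have $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ and $\E\phi(X)^2=\E g(Y)^2$. Hence
\begin{equation}\label{eq:hell}
I(U;X\mid Y)=\int\E\Big[\phi(X)^2\log\frac{\phi(X)^2}{g(Y)^2}\Big]\lambda(du)
\ge\alpha\int\pi(\rho_u^2)\,\lambda(du).
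\end{equation}
Write $\rho=\rho_u$. If $|x-x'|\le h$, then $P_x\wedge P_{x'}$ has mass at least
$\alpha$. The triangle inequality in $L^2(P_x\wedge P_{x'})$ gives
\begin{equation}\label{eq:haj}
|\phi(x)-\phi(x')|\le\rho(x)+\rho(x').
\end{equation}
This is a fixed-scale form of Haj{\l}asz's notion of gradient \cite{hajlasz}.

\emph{Step 2: smoothing.} For $0<a<\sqrt M$ let
$\psi_a=(1-\dist(\cdot,\{\phi-\rho>a\})/h)_+$, with $\psi_a=0$ if the set is
empty. Then $\psi_a$ is $1/h$-Lipschitz and equals $1$ where $\phi-\rho>a$. By
\eqref{eq:haj} it equals $0$ where $\phi+\rho\le a$. Its gradient vanishes almost
everywhere on both of these sets. So $\tilde\phi=\int_0^{\sqrt M}\psi_a\,da$ is
Lipschitz, and by Fubini's theorem
\[
0\le\tilde\phi\le\sqrt M,\qquad|\tilde\phi-\phi|\le\rho,\qquad
|\nabla\tilde\phi|\le2\rho/h\quad\text{a.e.}
\]
By (F2), $\Ent_{\pi_T}(\tilde\phi^2)\le8\pi_T(\rho^2)/(Th^2)$.

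\emph{Step 3: comparison of entropies.} Let
$b=\max\{\pi_T(\tilde\phi^2),\delta\}$ and $\Psi(v)=v^2\log(v^2/b)-v^2+b$. Then
\[
\Ent_{\pi_T}(\phi^2)\le\pi_T(\Psi(\phi)),\qquad
\pi_T(\Psi(\tilde\phi))\le\Ent_{\pi_T}(\tilde\phi^2)+\delta .
\]
Both $\Psi$ and $\Psi'$ vanish at $\sqrt b$, and $\Psi'(v)$ has the sign of
$v-\sqrt b$. Also $\Psi''(v)=2\log(v^2/b)+4\le2\ell$ on $(0,\sqrt M]$. Therefore
$\Psi'(v)^2=2\int_{\sqrt b}^v\Psi'\Psi''\le4\ell\,\Psi(v)$, which means that
$\sqrt\Psi$ is $\sqrt\ell$-Lipschitz on $[0,\sqrt M]$. It follows that
$\Psi(\phi)\le2\Psi(\tilde\phi)+2\ell\rho^2$, and so
\[
\Ent_{\pi_T}(p_u)\le\Big(\frac{16}{Th^2}+2\ell\Big)\pi_T(\rho_u^2)+2\delta .
\]
Average over $Z_T$ and over $u\sim\lambda$. Since $\E\pi_T=\pi$,
\eqref{eq:hell} gives
\[
I(U;X\mid Z_T)\le\frac1\alpha\Big(\frac{16}{Th^2}+2\ell\Big)I(U;X\mid Y)+2\delta .
\]
Lemma~\ref{lem:conserve} with $r=T$ completes the proof.
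\end{proof}

AS1 and AS2 allow an exceptional mass $\eta$. We deal with it by modifying the
kernel. The modified kernel is not invariant, but it is used only to bound a
single step.

\begin{lemma}\label{lem:repair}
Let $\pi$ be any law on $\R^d$, and let $K$ satisfy AS1 or AS2. For a
sufficiently large universal $C_2$, define $\theta\in(0,1)$ by
\[
\frac1\theta=\frac{C_2}\alpha\Big(\frac{\sigma^2}{Th^2}+\log\frac{eM}\delta\Big)
\ \text{ under AS1},\qquad
\frac1\theta=\frac{C_2}\alpha\Big(\frac{\sigma^2}{Th^2}+1\Big)\ \text{ under AS2}.
\]
There is a channel $K'$ with the following properties, where $Y\sim K_X$,
$Y'\sim K'_X$, and $U$ is $M$-bounded given $X$.
\begin{enumerate}
\item[(a)] If $X$ has any log-concave law with covariance at most $\sigma^2I$,
then $I(U;X\mid Y')\ge\theta\,(I(U;X)-9\delta)$.
\item[(b)] If $X\sim\pi$, then $I(U;Y)\le I(U;Y')+\xi$, where
$\xi=\eta\log(eM/\eta)$.
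\end{enumerate}
\end{lemma}

\begin{proof}
Under AS1, let $\chi(x)=(1-3\dist(x,G)/h)_+$. Put $q(x)=x$ on $G$. At other
points with $\chi(x)>0$, let $q(x)$ be the first point within $h/3$ of $x$ in a
fixed countable dense subset of $G$. With an extra symbol $\dagger$, set
\[
K'_x=\chi(x)K_{q(x)}+(1-\chi(x))\delta_\dagger .
\]
Then $K'_x=K_x$ on $G$. Let $|x-x'|\le h/6$ and $\chi(x)\le\chi(x')$. We have
$\chi(x')-\chi(x)\le1/2$, and $|q(x)-q(x')|\le h$ if $\chi(x)>0$. So
$K'_x\wedge K'_{x'}$ has mass at least $\alpha\chi(x)+1-\chi(x')\ge\alpha/2$.
Part (a) follows from Lemma~\ref{lem:overlap} with parameters $h/6$ and
$\alpha/2$.

Under AS2, set $K'_x=\alpha Q_x+(1-\alpha)R_x$, where for $\alpha<1$ the law
$R_x$ is the normalization of $(K_x-\alpha Q_x)_+$. Both $K_x$ and $K'_x$
dominate $(K_x\wedge\alpha Q_x)+(1-\alpha)R_x$, so
$\TV{K_x-K'_x}\le(\alpha Q_x-K_x)_+(\R^d)$. Let $W\sim Q_X$. Revealing which of
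the two components of $K'$ was used gives
$I(U;Y')\le\alpha I(U;W)+(1-\alpha)I(U;X)$. Thus
$I(U;X\mid Y')\ge\alpha I(U;X\mid W)$, and (a) follows from
Lemma~\ref{lem:smooth}.

In both cases $\int\TV{K_x-K'_x}\pi(dx)\le\eta$. Couple $Y$ and $Y'$ maximally
given $X$, independently of $U$, and let $J$ be the indicator of $Y\ne Y'$. Then
\[
I(U;Y)\le I(U;Y')+H(J)+\Pr(J=1)\,I(U;Y\mid Y',J=1).
\]
The conditional law of $U$ given $(Y,Y')$ is at most $M\lambda$, so the last
information is at most $\log M$. Since $H(J)\le\eta\log(e/\eta)$, this proves
(b).
\end{proof}

\subsection{Inductive argument}

We cannot take $U=X_0$ directly, because a Metropolis chain stays at $X_0$ with
positive probability and $I(X_0;X_t)$ is then infinite. The following lemma
provides the base case.

\begin{lemma}\label{lem:start}
Let $\pi$ be a mixture of $k$ laws, each with covariance at most $\sigma^2I$. Let
$K$ be $\pi$-invariant and satisfy AS1 or AS2, and let $(X_t)$ be the stationary
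chain. For each $t_0\ge1$ there is a random variable $U$, determined by
$X_0,\dots,X_{t_0}$ and independent randomness, such that
\[
\Pr(U\ne X_0)\le t_0(2\delta+8\eta/\alpha)+e^{-\alpha t_0/2},
\]
and $U$ is $M$-bounded given $X_{t_0}$ with
$M=(2t_0k/\delta)\big(1+8\sigma h^{-1}\sqrt{d/\delta}\big)^d$.
\end{lemma}

\begin{proof}
There is a set $G$ with $\pi(G^c)\le8\eta/\alpha$ such that
$\TV{K_x-K_{x'}}\le1-\alpha/2$ for $x,x'\in G$ with $|x-x'|\le h/2$. Under AS1
this is immediate. Under AS2, take
$G=\{x:(\alpha Q_x-K_x)_+(\R^d)\le\alpha/8\}$. Pinsker's inequality gives
$\TV{Q_x-Q_{x'}}\le1/4$, so $K_x\wedge K_{x'}$ has mass at least
$3\alpha/4-2\alpha/8$.

The balls of radius $\sigma\sqrt{d/\delta}$ about the $k$ component means carry
mass at least $1-\delta$. Partition their union into at most
$n_0=k(1+8\sigma h^{-1}\sqrt{d/\delta})^d$ cells of diameter at most $h/2$. Call
$x$ good if it lies in $G\cap F$ for a cell $F$ with
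$\pi(G\cap F)\ge\delta/n_0$. The points that are not good have mass at most
$2\delta+8\eta/\alpha$.

Put $M_0=n_0/\delta$. For good $x$ let $\nu=\pi(\cdot\mid G\cap F)$. Then
$\nu K\le M_0\pi$ by invariance, and $\TV{K_x-\nu K}\le1-\alpha/2$ by convexity.
So the sub-probability kernel $K^\circ_x=K_x\wedge M_0\pi$ has mass at least
$\alpha/2$ at good points.

Mark each transition $x\to y$ with probability $(dK^\circ_x/dK_x)(y)$. Let $U=X_0$
if one of the first $t_0$ transitions is marked, and $U=\dagger$ otherwise. The
bound on $\Pr(U\ne X_0)$ follows from stationarity. For every $x$ and
$j\le t_0$ we have $(K^{j-1}K^\circ K^{t_0-j})_x\le M_0\pi$. A union bound over
$j$ gives
\[
\Law(U,X_{t_0})\le t_0M_0\,\pi\otimes\pi+\delta_\dagger\otimes\pi
\le2t_0M_0\,\lambda\otimes\pi,\qquad\lambda=\tfrac12(\pi+\delta_\dagger).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t_0=\lceil(2/\alpha)\log(8/\epsilon)\rceil$ and
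$\delta=\epsilon^2/(54t_0)$. Let $U$ and $M$ be given by Lemma~\ref{lem:start}
with $k=1$. Then $\log(1/\delta)\le C\Lambda$, $\log M\le Cd\Lambda$, and
$1/T\le C\Lambda^2$ by \eqref{eq:T}. Hence
\[
1/\theta\le C\alpha^{-1}\Lambda^2(\sigma^2/h^2+d)\ \text{ under AS1},\qquad
1/\theta\le C\alpha^{-1}\Lambda^2(\sigma^2/h^2+1)\ \text{ under AS2}.
\]
In particular $1/\theta$, $t_0$ and $\log M$ are all at most $e^{C\Lambda}$. If
$C_*$ is large enough, the assumption on $\eta$ therefore gives
$8t_0\eta/\alpha\le\epsilon/16$ and $\xi/\theta\le\epsilon^2/6$. Consequently
\begin{equation}\label{eq:params}
\Pr(U\ne X_0)\le\epsilon/4,\qquad 9\delta+\xi/\theta\le\epsilon^2/3 .
\end{equation}

For $t\ge t_0$ put $I_t=I(U;X_t)$. The state $X_t$ has law $\pi$, the variable
$U$ is $M$-bounded given $X_t$, and $X_{t+1}$ is independent of $U$ given $X_t$.
Lemma~\ref{lem:repair} gives
\[
I_{t+1}\le I_t-\theta(I_t-9\delta)+\xi\le I_t-\theta(I_t-\epsilon^2/3).
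\]
By induction $I_t\le(1-\theta)^{t-t_0}\log M+\epsilon^2/3$. This is at most
$\epsilon^2/2$ once $t-t_0\ge C\Lambda/\theta$, and so for $t\ge t_*$. Finally,
by Pinsker's inequality,
\[
\beta(t)\le2\Pr(U\ne X_0)+\TV{\Law(U,X_t)-\Law(U)\otimes\pi}
\le\epsilon/2+\sqrt{I_t/2}\le\epsilon .\qedhere
\]
\end{proof}

\subsection{Approximate independence of particles}

The passage from $\beta$-mixing to SMC is the warmness argument of \cite{mms},
applied to the distance from a point; compare \cite{lcv}.

\begin{proof}[Proof of Corollary~\ref{cor:smc}]
Let $\mathbf P_s$ be the law of $\mathbf X$ when populations $0,\dots,s$ are
independent exact samples and the later ones follow the algorithm. Then
$\mathbf P_0=\Law(\mathbf X)$, and $\mathbf P_S$ is the product law.

Normalize $w_s=d\mu_s/d\mu_{s-1}$, and let $\bar w$ be its average over an exact
population $s-1$. For $a>0$ we have $\E e^{-aw_s}\le e^{-a+a^2\gamma/2}$. Taking
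$a=1/(2\gamma)$ gives $\Pr(\bar w<1/2)\le e^{-N_{s-1}/(8\gamma)}$. Let
$b(x)=\TV{K_s^t(x,\cdot)-\mu_s}$. Given the parents, the new particles are
independent, and their joint law is within $\sum_ib(\tilde X_s^i)$ of
$\mu_s^{\otimes N_s}$. Moreover
\[
\E\big[b(\tilde X_s^i);\ \bar w\ge1/2\big]\le2\mu_{s-1}(w_sb)=2\beta_s(t).
\]
Hence
$\TV{\mathbf P_{s-1}-\mathbf P_s}\le e^{-N_{s-1}/(8\gamma)}+2N_s\beta_s(t)$. Sum
over $s$ and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Smooth log-concave distributions}\label{sec:smooth}

Let $\pi\propto e^{-V}$, where $V$ is convex and $\nabla V$ is $L$-Lipschitz, and
let $\Cov(\pi)\preceq\sigma^2I$. The Cram\'er--Rao inequality gives
$L\sigma^2\ge1$. If $V$ is $m$-strongly convex, we may take
$L\sigma^2=\kappa=L/m$. MALA with step size $a$ proposes from
$N(x-a\nabla V(x),2aI)$ and applies the Metropolis--Hastings correction.

\begin{lemma}\label{lem:mala}
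Let $0<\eta\le1$ and $\ell=\log(3/\eta)$. If $a\le c/(L\sqrt{\ell(d+\ell)})$,
then MALA satisfies AS2 with this $\eta$, with $\alpha=1/2$, and with $h^2=2a$.
\end{lemma}

The proof is in Appendix~\ref{app:mala}. Take $a$ equal to this bound and
$\ell=C'\log(2dL\sigma^2/\epsilon)$. Then
$\Lambda\le C\log(2dL\sigma^2/\epsilon)+\log\ell$, so $\eta\le e^{-C_*\Lambda}$
when the constant $C'$ is large. Theorem~\ref{thm:main} now gives the following.

\begin{corollary}\label{cor:mala}
With this step size, MALA has $\beta(t)\le\epsilon$ after
$t=\OS(L\sigma^2\sqrt d)$ steps.
\end{corollary}

This is the rate obtained from warm starts in \cite{wsc,cg}. So the slow starts
of \cite{lst} do not describe the behavior of MALA from typical points.

Similarly, random walk Metropolis with proposal covariance $I/(Ld)$ satisfies AS1
with $\eta=0$, a universal $\alpha$ and $h=c/\sqrt{Ld}$ \cite{alpw}. It therefore
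mixes from typical points in $\OS(L\sigma^2d)$ steps.

\subsection{Finite sample bounds for SMC}

Suppose now that $V$ is $m$-strongly convex with known minimizer, which is the
log-concave setting of \cite{mms}. Normalize so that $\min V=V(0)=0$. We use a
standard Gaussian cooling path (see \cite{gll}). Put $\tau_1=dL$ and
\[
\tau_{s+1}=\Big(\tau_s-\frac{m+\tau_s}{4\sqrt d}\Big)_+,\qquad
\mu_0=N(0,I/\tau_1),\qquad\mu_s\propto e^{-V(x)-\tau_s|x|^2/2}\quad(s\ge1).
\]
Then $\tau_S=0$ for some $S=O(\sqrt d\log(2d\kappa))$, and every $\mu_s$ has
condition number at most $\kappa$.

\begin{corollary}\label{cor:smcmala}
On this path, SMC with MALA moves returns $N$ particles whose joint law is within
$\epsilon$ of $\pi^{\otimes N}$ using $\OS(\kappa\sqrt d\,(\sqrt d+N))$ Markov
transitions. With $\OS(\kappa d^{3/2}\epsilon^{-2})$ transitions it estimates
$\int e^{-V}$ to relative error $\epsilon$ with probability at least $3/4$.
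\end{corollary}

\begin{proof}
We check AS3 with $\gamma=2$. The first weight is $e^{-V}\le1$. Its
$\mu_0$-mean is at least $e^{-Ld/(2\tau_1)}=e^{-1/2}$ by Jensen's inequality, so
its normalized second moment is at most $e^{1/2}$.

For the other stages let $F(\tau)=\log\int e^{-V-\tau|x|^2/2}$ for $\tau>-m$. The
corresponding law is $(m+\tau)$-strongly log-concave with mode $0$. Hence
\[
F''(\tau)=\Var(|x|^2/2)\le\frac{\E|x|^2}{m+\tau}\le\frac d{(m+\tau)^2}.
\]
With $\Delta=\tau_s-\tau_{s+1}$, the logarithm of the second moment is
\[
F(\tau_s-2\Delta)-2F(\tau_s-\Delta)+F(\tau_s)
\le\frac{4d\Delta^2}{(m+\tau_s)^2}\le\frac14 .
\]
The first claim follows from Corollaries~\ref{cor:smc} and~\ref{cor:mala}, with
$N_S=N$ and $N_s=\lceil16\log(2S/\epsilon)\rceil$ for $s<S$.

For the second, use $N_s=\lceil16S/\epsilon^2\rceil$ at all stages and total
variation error $1/8$. Under the product law, the product of the average weights
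is unbiased for the ratio of normalizing constants. Its relative variance is at
most $e^{\epsilon^2/16}-1\le\epsilon^2/8$. Chebyshev's inequality finishes the
proof.
\end{proof}

The rate $d^{3/2}\epsilon^{-2}$ was obtained in \cite{lcv} with composite
kernels. Corollary~\ref{cor:smcmala} shows that MALA alone attains it.

\subsection{Example: Bayesian logistic regression}

Consider logistic regression with an $n\times d$ design matrix $A$, coefficient
vector $b$ and a flat prior, and suppose that the posterior is proper. The
negative log-likelihood grows linearly. So the posterior is not strongly
log-concave and satisfies no log-Sobolev inequality.

In the coordinates $x=(A^{\top}A)^{1/2}b$ the potential is convex with $L=1/4$.
Let $\sigma^2$ be the largest posterior variance in these coordinates. By
Corollary~\ref{cor:mala} and \eqref{eq:thin}, a MALA chain started from one
posterior draw yields $N$ draws that are jointly within $\epsilon$ of independent
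in $\OS(N\sigma^2\sqrt d)$ steps. No other assumption on the data is needed.

\section{Convex bodies}\label{sec:bodies}

The proximal sampler \cite{lstprox} moves from $x$ by drawing $y\sim N(x,h^2I)$
and then drawing from the density proportional to
$\pi(x')e^{-|x'-y|^2/(2h^2)}$. By data processing it satisfies \eqref{eq:smooth}
itself, so AS2 holds with $\alpha=1$ and $\eta=0$. For \emph{every} log-concave
target it therefore mixes from typical points in $\OS(1+\sigma^2/h^2)$ steps.

For the uniform distribution on a convex body $\Omega$, the second draw is made
by sampling from $N(y,h^2I)$ until the result lies in $\Omega$. The cost estimate
below follows Kook, Vempala and Zhang \cite{kvz}.

\begin{corollary}\label{cor:body}
Let the uniform distribution $\pi$ on a convex body $\Omega\subset\R^d$ have
identity covariance. Given $X_0\sim\pi$, the proximal sampler produces $N$ points
whose joint law with $X_0$ is within $\epsilon$ of $\pi^{\otimes(N+1)}$. Outside
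an event of probability $\epsilon$, its expected number of membership queries is
$\OS(Nd^2)$.
\end{corollary}

\begin{proof}
Take $h^2=1/(2d^2\ell)$ with $\ell=C\log(2dN/\epsilon)$. By
Theorem~\ref{thm:main} and \eqref{eq:thin}, a total of $\OS(Nd^2)$ steps
suffices.

The body contains a ball of radius one \cite{kls}, so its $r$-neighborhood has
volume at most $e^{rd}\vol\Omega$. Let $q(y)=N(y,h^2I)(\Omega)$. At each step $y$
has density $q/\vol\Omega$, and the expected number of queries given $y$ is
$1/q(y)$. So the expected number of queries on the event
$\{\dist(y,\Omega)\le1/d\}$ is at most $e$. By convexity
$q(y)\le\exp(-\dist(y,\Omega)^2/(2h^2))$. Hence
\[
\Pr\big(\dist(y,\Omega)>1/d\big)\le\sum_{j\ge1}e^{j+1-\ell j^2}\le Ce^{-\ell}.
\]
A union bound over the steps completes the proof.
\end{proof}

\section{Mixtures of log-concave distributions}\label{sec:mix}

On a multimodal target a chain may remember its mode for a very long time. The
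analysis of SMC for such targets assumes mixing within modes \cite{ms}. Our
argument shows that, from a typical point, the mode is all that the chain
remembers. No condition on the locations or weights of the components is needed.

\begin{theorem}\label{thm:mix}
Let $\pi=\sum_{j=1}^k\omega_j\pi^j$, where each $\pi^j$ is log-concave with
covariance at most $\sigma^2I$. Replace $\Lambda$ by $\Lambda+\log k$ in
Theorem~\ref{thm:main}, and keep its assumptions on $K$. If $C_*$ is large enough
and $n\ge t_*/\epsilon^2$, there are probability vectors $v^t(x)$ such that
\[
\frac1n\sum_{t=t_*}^{t_*+n-1}\int
\Big\|K_x^t-\sum_{j=1}^kv_j^t(x)\,\pi^j\Big\|_{\mathrm{TV}}\pi(dx)\le\epsilon .
\]
\end{theorem}

\begin{proof}
Choose $t_0,\delta,U$ as in the proof of Theorem~\ref{thm:main}, now with $k$
components in Lemma~\ref{lem:start}. Then \eqref{eq:params} holds as before.
Given $X_t$, draw a label $J_t$ with probabilities
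$\omega_j\pi^j(X_t)/\pi(X_t)$, and put $I_t'=I(U;X_t\mid J_t)$. Then
$I_t'=I_t-I(U;J_t)\ge I_t-\log k$.

Given $J_t=j$, the state $X_t$ has the log-concave law $\pi^j$ and $U$ is still
$M$-bounded. So \eqref{eq:chain} and Lemma~\ref{lem:repair}(a) give
$I(U;X_t\mid Y')\ge I(U;X_t\mid Y',J_t)\ge\theta(I_t'-9\delta)$. With
Lemma~\ref{lem:repair}(b) we obtain
\[
I_{t+1}\le I_t-\theta(I_t'-\epsilon^2/3).
\]
Since $I_t'\ge I_t-\log k$, iteration gives $I_{t_*}\le1+\log k$. Summing the
same inequality from $t_*$ onward gives
\[
\frac1n\sum_{t=t_*}^{t_*+n-1}I_t'\le\frac{\epsilon^2}3+\frac{1+\log k}{\theta n}
\le\frac{\epsilon^2}2 .
\]
Take $v_j^t(x)=\Pr(J_t=j\mid X_0=x)$. By Pinsker's inequality conditionally on
$J_t$, the $t$-th integral in the statement is at most
$2\Pr(U\ne X_0)+\sqrt{I_t'/2}$. Jensen's inequality finishes the proof.
\end{proof}

\section{Conclusion}

On general spaces, a kernel can mix quickly from warm starts and still leave
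resampled particles strongly dependent. On log-concave targets, kernels that
satisfy AS2 make them independent at the standard warm-start rate, up to
logarithmic factors. The same holds under AS1 when that rate is at least $d$. In
particular, the picture of SMC as a source of independent samples proposed in
\cite{mms} is valid in its main log-concave application, with the $\sqrt d$ rate
of MALA.

Our results concern starting points drawn from the target or from a warm law.
They say nothing about a prescribed point such as the mode, and an annealing
scheme or another initialization is still needed to reach a typical point. We do
not know whether the additive term $d$ under AS1 is necessary, and we have not
optimized the logarithmic factors. Finally, inequality \eqref{eq:ode} does not use
log-concavity. It may be useful for other targets, such as disordered spin
systems, whose covariance can be controlled along typical localization paths but
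not along all of them.

\appendix
\section{The smooth component of MALA}\label{app:mala}

We compare MALA with the Langevin diffusion through Girsanov's theorem, as in
Chewi et al.\ \cite{chewi}.

\begin{proof}[Proof of Lemma~\ref{lem:mala}]
Let $Q$ be the time-$a$ transition kernel of
$dX_v=-\nabla V(X_v)\,dv+\sqrt2\,dB_v$. For convex $V$ the log-Harnack inequality
\cite{wang} states that $\KL(Q_x\|Q_{x'})\le|x-x'|^2/(4a)$. This is
\eqref{eq:smooth} with $h^2=2a$.

Let $\mathbb P$ be the law on $[0,a]$ of the stationary diffusion. It is
invariant under time reversal. Let $\mathbb P'$ be the law of
$X_0-v\nabla V(X_0)+\sqrt2B_v$ with $X_0\sim\pi$. By Girsanov's theorem, under
$\mathbb P$,
\[
\log\frac{d\mathbb P'}{d\mathbb P}
=\int_0^a\langle b_v,dB_v\rangle-\frac12\int_0^a|b_v|^2dv,
\qquad b_v=\frac{\nabla V(X_v)-\nabla V(X_0)}{\sqrt2}.
\]
Exponentiating $V(x-z)\le V(x)-\langle\nabla V(x),z\rangle+L|z|^2/2$ and
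integrating over $x$ gives
$\pi(e^{\langle\nabla V,z\rangle})\le e^{L|z|^2/2}$. So $\nabla V(X_0)$ is
subgaussian. With probability at least $1-2e^{-\ell}$ we therefore have
\[
|\nabla V(X_0)|^2\le CL(d+\ell),\qquad\sup_{v\le a}|B_v|^2\le Ca(d+\ell).
\]
Since $La\le1$, Gr\"onwall's inequality then gives
$\sup_{v\le a}|X_v-X_0|^2\le Ca(d+\ell)$. Hence, for small $c$,
\[
\int_0^a|b_v|^2dv\le CL^2a^2(d+\ell)\le\frac1{8\ell}.
\]
By the exponential martingale inequality, the probability that this bound holds
while the stochastic integral is below $-1/2$ is at most $e^{-\ell}$. As
$1/2+1/16<\log2$, the event $\mathcal E=\{d\mathbb P'/d\mathbb P\ge1/2\}$ has
$\mathbb P$-probability at least $1-3e^{-\ell}=1-\eta$.

Restrict $\mathbb P$ to the intersection of $\mathcal E$ with its time reversal,
and let $\mathsf S$ be the resulting measure of the endpoints $(X_0,X_a)$. It is
symmetric, and $\pi(dx)Q_x(dy)-\mathsf S$ is a positive measure of mass at most
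$2\eta$. The measure $\mathsf S/2$ is dominated by the joint law of a stationary
point and its MALA proposal. By symmetry it is also dominated by the transpose of
that law. The minimum of these two laws is the measure of accepted moves, so
$\pi(dx)K_x(dy)\ge\mathsf S/2$. It follows that
$\int(\frac12Q_x-K_x)_+(\R^d)\,\pi(dx)\le\eta$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{chopin} N. Chopin. A sequential particle filter method for static
models. \emph{Biometrika} 89, 2002.

\bibitem{ddj} P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo
samplers. \emph{J. R. Stat. Soc. B} 68, 2006.

\bibitem{mms} J. Marion, J. Mathews and S. C. Schmidler. Finite sample complexity
of sequential Monte Carlo estimators. arXiv:1803.09365.

\bibitem{lcv} Y. Le Fay, N. Chopin and M. Vihola. On the complexity of standard
and waste-free SMC samplers. arXiv:2604.03352.

\bibitem{cdwy} Y. Chen, R. Dwivedi, M. J. Wainwright and B. Yu. Fast mixing of
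Metropolized Hamiltonian Monte Carlo: benefits of multi-step gradients.
\emph{J. Mach. Learn. Res.} 21, 2020.

\bibitem{lmw} J. Liang, S. Mitra and A. Wibisono. Characterizing dependence of
samples along the Langevin dynamics and algorithms via contraction of
$\Phi$-mutual information. \emph{COLT}, 2025.

\bibitem{lv} Y. T. Lee and S. S. Vempala. Stochastic localization + Stieltjes
barrier = tight bound for log-Sobolev. \emph{STOC}, 2018.

\bibitem{mv} O. Mangoubi and N. K. Vishnoi. Faster polytope rounding, sampling,
and volume computation via a sublinear ``Ball Walk''. arXiv:1905.01745.

\bibitem{kv} Y. Kook and S. S. Vempala. Zeroth-order logconcave sampling.
Preprint, 2025.

\bibitem{wsc} K. Wu, S. Schmidler and Y. Chen. Minimax mixing time of the
Metropolis-adjusted Langevin algorithm for log-concave sampling. \emph{J. Mach.
Learn. Res.} 23, 2022.

\bibitem{lst} Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized
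sampling methods for well-conditioned distributions. \emph{NeurIPS}, 2021.

\bibitem{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a
stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.

\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum
mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51,
2005.

\bibitem{am} A. El Alaoui and A. Montanari. An information-theoretic view of
stochastic localization. \emph{IEEE Trans. Inform. Theory} 68, 2022.

\bibitem{ce} Y. Chen and R. Eldan. Localization schemes: a framework for proving
mixing bounds for Markov chains. \emph{FOCS}, 2022.

\bibitem{hmrw} B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu. Weak Poincar\'e
inequalities, simulated annealing, and sampling from spherical spin glasses.
\emph{STOC}, 2025.

\bibitem{kl22} B. Klartag and J. Lehec. Bourgain's slicing problem and KLS
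isoperimetry up to polylog. \emph{Geom. Funct. Anal.} 32, 2022.

\bibitem{kl25} B. Klartag and J. Lehec. Isoperimetric inequalities in
high-dimensional convex sets. \emph{Bull. Amer. Math. Soc.} 62, 2025.

\bibitem{ls} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an
improved volume algorithm. \emph{Random Structures Algorithms} 4, 1993.

\bibitem{pp} M. Payar\'o and D. P. Palomar. Hessian and concavity of mutual
information, differential entropy, and entropy power in linear vector Gaussian
channels. \emph{IEEE Trans. Inform. Theory} 55, 2009.

\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of
Markov Diffusion Operators}. Springer, 2014.

\bibitem{klartag} B. Klartag. Logarithmic bounds for isoperimetry and slices of
convex sets. \emph{Ars Inven. Anal.}, 2023.

\bibitem{hajlasz} P. Haj{\l}asz. Sobolev spaces on an arbitrary metric space.
\emph{Potential Anal.} 5, 1996.

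\bibitem{cg} Y. Chen and K. Gatmiry. A simple proof of the mixing of
Metropolis-adjusted Langevin algorithm under smoothness and isoperimetry.
Preprint, 2023.

\bibitem{alpw} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence
bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles.
\emph{Ann. Appl. Probab.} 34, 2024.

\bibitem{gll} R. Ge, H. Lee and J. Lu. Estimating normalizing constants for
log-concave distributions: algorithms and lower bounds. \emph{STOC}, 2020.

\bibitem{lstprox} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling
with a restricted Gaussian oracle. \emph{COLT}, 2021.

\bibitem{kvz} Y. Kook, S. S. Vempala and M. S. Zhang. In-and-Out: algorithmic
diffusion for sampling convex bodies. \emph{NeurIPS}, 2024.

\bibitem{kls} R. Kannan, L. Lov\'asz and M. Simonovits. Isoperimetric problems
for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13,
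1995.

\bibitem{ms} J. Mathews and S. C. Schmidler. Finite sample complexity of
sequential Monte Carlo estimators on multimodal target distributions.
arXiv:2208.06672.

\bibitem{chewi} S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet.
Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm.
\emph{COLT}, 2021.

\bibitem{wang} F.-Y. Wang. Harnack inequalities on manifolds with boundary and
applications. \emph{J. Math. Pures Appl.} 94, 2010.

\end{thebibliography}
\end{document}
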